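# The Best Rate of Any Kernel in Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution regression the covariate is a probability distribution. Suppose the regression function is $\beta$-Hölder for a metric $D$ and the covariates have doubling dimension $d$. Local averaging over $m$ training distributions then has risk of order $m^{-\beta/(2\beta+d)}$, whatever the metric. Most methods in use are instead based on ridge regression in a reproducing kernel Hilbert space (RKHS). We determine the best polynomial rate that such methods can attain, over all bounded kernels. For every convex class of distributions and every metric given by a norm, it is $m^{-\beta/(2\beta+\theta d)}$, where $\theta\in[1,\infty]$ measures how well the metric embeds in Hilbert space. For total variation and the 1-Wasserstein distance, $\theta=1$. For the sup norm on Lipschitz densities in $k$ variables, $\theta=1+k/2$. For the Kolmogorov distance, $\theta=\infty$, and no kernel attains any polynomial rate.

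## 1 Introduction

Póczos, Rinaldo, Singh and Wasserman (2013) studied the following model. Distributions $P_1,\dots,P_m$ are drawn independently from a measure $\mathcal P$ on a class $\mathbb D$, and
$$Y_i=f(P_i)+\mu_i,$$
where $\mu_i$ is noise. Each $P_i$ is seen through a sample $\mathcal X_i$ of size $n$, which yields an estimate $\hat P_i\in\mathbb D$. The task is to predict $f(P)$ for a new $P\sim\mathcal P$ from its estimate $\hat P$.

Their kernel-kernel estimator averages the responses of nearby distributions. If $f$ is $\beta$-Hölder, $\mathcal P$ has doubling dimension $d$, and $n$ is large, its risk is $O(m^{-\beta/(2\beta+d)})$. They work with the $L_1$ distance, but this part of their argument is valid in any metric. They close by anticipating similar results for RKHS estimators.

RKHS estimators have since become the standard approach, and many kernels on distributions have been proposed. Their guarantees, however, are stated under assumptions that refer to the chosen kernel. This leaves a basic question. Given the metric in which $f$ is smooth, is there any kernel that does as well as local averaging? If not, how well can the best kernel do?

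*The main result* answers both questions. The best exponent over all kernels is
$$\frac{\beta}{2\beta+\theta d},$$
where $\theta$ is the infimum of the exponents $a$ for which some squared Hilbert distance lies between $cD^a$ and $D$. One fixed kernel attains this exponent for all $\beta$ and all $d\ge2$. No other kernel improves on it, even if it changes with $m$ and is selected from a list using the data. Thus fixing a feature map in advance multiplies the intrinsic dimension by exactly $\theta$.

**Outline.** Section 2 reviews earlier work. Section 3 defines the estimators and lists the assumptions. Section 4 states the main theorem, and Section 5 proves it. Section 6 computes $\theta$ for standard metrics, and Section 7 concludes. The lemmas are proved in the supplementary material.

## 2 Related work

Szabó et al. (2016) analyzed kernel ridge regression on sampled distributions. Meunier et al. (2022) and Bachoc et al. (2023) treat further Hilbert embeddings and reduce the required sample sizes. These rates assume source and capacity conditions relative to the kernel. Sutherland et al. (2016) build approximate features for kernels based on total variation and related distances.

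Adaptation to intrinsic dimension is known for nearest neighbors in metric spaces (Kpotufe, 2011). It is also known for Gaussian kernels on subsets of a fixed Euclidean space (Hamm and Steinwart, 2021; Tang et al., 2024). For general sets, the latter bounds contain a power of $\log m$ that grows with the ambient dimension, so they do not extend to spaces of distributions.

Poor embeddability in Hilbert space has been used to motivate metric methods (Gottlieb et al., 2014). Theorem 1 converts that motivation into an exact rate. Lower bounds against all kernels are known in terms of margin and dimension complexity (Ben-David et al., 2002; Linial and Shraibman, 2009; Kamath et al., 2020). A bound for a fixed covariate law, or for all estimators linear in the responses, cannot give our result. A kernel tailored to $\mathcal P$ attains the local averaging rate, and local averaging is itself linear.

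Several tools are borrowed. Lemma 4 adapts the duality and extension argument of Andoni, Krauthgamer and Razenshteyn (2018). The parity in Lemma 5 plays the same role as in product theorems for discrepancy (Lee et al., 2008). Choosing points to maximize a determinant comes from optimal design (Kiefer and Wolfowitz, 1960). Lemma 2 is a standard leave-one-out bound; compare Mourtada and Rosasco (2022). Section 6 uses ideas of Indyk and Thaper (2003), Mendel and Naor (2008), and Kalton (2007).

## 3 RKHS Estimators

For a positive semidefinite kernel $K$ on $\mathbb D$ and a penalty $\lambda>0$, the ridge fit is
$$\hat f_{K,\lambda}=\arg\min_{g\in\mathcal H_K}\ \frac1m\sum_{i=1}^m\bigl(Y_i-g(\hat P_i)\bigr)^2+\lambda\|g\|_K^2 .$$

An *RKHS estimator* specifies, for each $m$ and before seeing the data, a list of $J_m=m^{o(1)}$ pairs $(K,\lambda)$. They satisfy $K(P,P)\le1$ and $\lambda\ge m^{-b}$, where $b>0$ is an arbitrary constant. The estimator returns one of the $J_m$ fits, selected from the training data by any rule. The kernels need not be radial or continuous, and they may depend on all the parameters below.

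**Assumptions**

- *(A1) Convex class and norm.* The class $\mathbb D$ is convex and has infinite affine dimension. The metric is $D(P,Q)=\|P-Q\|$ for some norm. The space $(\mathbb D,D)$ is separable and is rescaled to have diameter at most 1.
- *(A2) Hölder functional.* We have $|f|\le1$ and $|f(P)-f(Q)|\le D(P,Q)^\beta$, with $0<\beta\le1$.
- *(A3) Doubling measure.* For an integer $d\ge2$, every $P$ in the support of $\mathcal P$, every $\rho>0$ and every $0<u<1$,
$$\mathcal P(\mathcal B(P,\rho))\le A\,u^{-d}\,\mathcal P(\mathcal B(P,u\rho)).$$
Here $\mathcal B$ denotes a closed ball.
- *(A4) Bounded noise.* The triples $(P_i,\mathcal X_i,\mu_i)$ are i.i.d., with $|\mu_i|\le1$ and $\mathbb E[\mu_i\mid P_i,\mathcal X_i]=0$.

Let $\mathcal C=\mathcal C(\beta,d,A)$ be the class of problems satisfying (A2)–(A4).

A symmetric function $N$ that vanishes on the diagonal has *negative type* if $\sum c_ic_jN(P_i,P_j)\le0$ whenever $\sum c_i=0$. By Schoenberg (1938), this holds exactly when $N(P,Q)=\|F(P)-F(Q)\|^2$ for a map $F$ into a Hilbert space. The $L_p$ distances with $1\le p\le2$, and in particular Hilbert distances, have negative type. Define the *embedding exponent*
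$$\theta=\inf\{a\ge1:\ cD^a\le N\le D\text{ for some }c>0\text{ and some }N\text{ of negative type}\},$$
with $\inf\emptyset=\infty$.

If $\theta<\infty$, take such functions $N_j$ with exponents tending to $\theta$, and put $N=\sum_{j\ge1}2^{-j}N_j$. Then $c_aD^a\le N\le D$ for every $a>\theta$. Our kernel is
$$K_*(P,Q)=\int_1^\infty e^{-\sigma N(P,Q)}\,\frac{d\sigma}{\sigma(1+\log\sigma)^2}.\tag{1}$$
It is a mixture of Gaussian kernels in $F(P)$, and $K_*(P,P)=1$.

## 4 Upper and Lower Bounds on Risk

The risk is $R(m,n)=\mathbb E|\hat f(\hat P)-f(P)|$. We write $n=\infty$ when the distributions are observed exactly. The letters $c$ and $C$ denote positive constants that may change from line to line.

**Theorem 1.** *Assume (A1). Let $a_*=\beta/(2\beta+\theta d)$, with $a_*=0$ if $\theta=\infty$.*

*(a) Suppose $\theta<\infty$ and put $s_m=m^{-\theta/(2\beta+\theta d)}$. Let $n$ be large enough that $\mathbb P(D(\hat P,P)>s_m)\le1/m$. Then ridge regression with the kernel $K_*$ and $\lambda=s_m^d$ satisfies, uniformly over $\mathcal C$,*
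$$R(m,n)\le m^{-a_*+o(1)}.$$

*(b) Let $A\ge A_0$, where $A_0$ depends only on $\mathbb D$, $D$ and $d$. For every RKHS estimator and every $a>a_*$,*
$$\limsup_{m\to\infty}\ m^a\sup_{\mathcal C}R(m,\infty)=\infty .$$

So RKHS estimators match the exponent of local averaging if and only if $\theta=1$. When $\theta>1$, the loss occurs even without measurement error.

## 5 Proof of Theorem 1

Part (a) rests on an approximation result whose constants do not depend on the ambient dimension. For part (b), poor embeddability provides distant pairs that no feature map separates much better than certain close pairs. From these we build a problem on which each ridge fit either follows the noise or misses the signal.

### 5.1 Technical Results

**Lemma 2.** *If $K(P,P)\le1$ and $m\lambda\ge1$, then for every $g\in\mathcal H_K$,*
$$\mathbb E\bigl(\hat f_{K,\lambda}(\hat P)-f(P)\bigr)^2\le4\,\mathbb E\bigl(g(\hat P)-f(P)\bigr)^2+4\lambda\|g\|_K^2+\frac4{m\lambda}.$$

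For a Hilbert space $\mathbb H$, let $\|\cdot\|_*$ be the RKHS norm of the kernel (1) with $N(x,y)=\|x-y\|^2$.

**Lemma 3.** *Let $0<\gamma\le2\le d$ and $t=2^{-L}$. Let $S\subset\mathbb H$ have diameter at most 1. Suppose that, for each $l=0,\dots,L$, it is covered by $C_14^{dl}$ balls of radius $2^{-l}$ centered in $S$. Let $f:S\to[-1,1]$ satisfy $|f(x)-f(y)|\le C_1\|x-y\|^\gamma$. For every $\eta>0$ there is $g:\mathbb H\to[-1,1]$ with*
$$\sup_S|g-f|\le Ct^{\gamma-\eta},\qquad\|g\|_*\le Ct^{\gamma-d-\eta},$$
*where $C$ depends only on $C_1,\gamma,d,\eta$.*

The next two lemmas describe what happens when no good embedding exists.

**Lemma 4.** *Let $1<\theta'<\theta$. For arbitrarily small $T>0$ there are finitely supported symmetric probability measures $\nu_0$, on pairs at distance at most $T^{\theta'}$, and $\nu_1$, on pairs at distance in $[T,2T]$, such that every $g:\mathbb D\to\mathbb R$ satisfies*
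$$\mathbb E_{\nu_1}(g(P)-g(Q))^2\le324\,\mathbb E_{\nu_0}(g(P)-g(Q))^2 .\tag{2}$$

**Lemma 5.** *For such $\nu_0,\nu_1$ there is a Markov chain on a finite subset of $\mathbb D$, with steps of length at most $T^{\theta'}$, that has the following property. Let $r,\tau\ge1$ be integers, and let $\Phi$ map $\mathbb D^r$ into the unit ball of a Hilbert space. Put $\bar\Phi(x_1,\dots,x_r)=\mathbb E\,\Phi(U_1,\dots,U_r)$, where the $U_i$ are the endpoints of independent $\tau$-step walks started at the $x_i$. If the pairs $(x_i^0,x_i^1)$ are drawn independently from $\nu_1$, then*
$$\mathbb E\Bigl\|\sum_{\omega\in\{0,1\}^r}(-1)^{|\omega|}\bar\Phi(x_1^{\omega_1},\dots,x_r^{\omega_r})\Bigr\|^2\le\Bigl(\frac{1296}\tau\Bigr)^r .$$

### 5.2 The upper bound

Fix $a>\theta$ and $\eta>0$, and write $N(P,Q)=\|F(P)-F(Q)\|^2$. Let $\mathbb S$ be the union of the balls of radius $s_m$ centered in the support of $\mathcal P$. Let $L$ be the largest integer with $4^{-L}\ge2s_m$.

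By (A3), a ball of radius $\rho\le1$ centered in the support has mass at least $\rho^d/A$. A packing argument therefore covers $\mathbb S$ by $C4^{dl}$ balls of $D$-radius $4^{-l}$, for each $l\le L$. Since $N\le D$, the set $S=F(\mathbb S)$ satisfies the covering hypothesis of Lemma 3. Since $N\ge c_aD^a$, the map $F$ is injective and $f\circ F^{-1}$ is Hölder with exponent $\gamma=2\beta/a$.

Take $g$ from Lemma 3 and apply Lemma 2 to $g\circ F$, whose norm is at most $\|g\|_*$. The event $\hat P\notin\mathbb S$ is contained, up to a null set, in the event $D(\hat P,P)>s_m$. Hence
$$R(m,n)^2\le C\Bigl(s_m^{2\beta/a-\eta}+s_m^{2\beta}+\frac1m+\frac1{ms_m^d}\Bigr).$$
We have $1/(ms_m^d)=s_m^{2\beta/\theta}=m^{-2a_*}$. Letting $a\downarrow\theta$ and $\eta\downarrow0$ proves (a). $\Box$

### 5.3 The lower bound

Fix affinely independent $Q^0,\dots,Q^d\in\mathbb D$. For $z\in[0,1]^d$ put
$$Q_z=Q^0+d^{-1}\sum_jz_j(Q^j-Q^0)\in\mathbb D .$$
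Then $D(Q_z,Q_{\tilde z})\asymp|z-\tilde z|_\infty$. If $\theta=1$, part (b) is the classical minimax lower bound for Hölder regression on this cube with binary responses (Stone, 1982). From now on assume $\theta>1$.

**Parameters.** Choose $1<\theta'<\theta$ and $0<\eta<\min(\beta,\theta'-1)$ so that
$$\frac{\beta}{2\beta+\theta'd-\eta(d+1)}<a .\tag{3}$$
Let $T\to0$ along the values given by Lemma 4, and set
$$\tau=\lceil T^{-\eta}\rceil,\qquad h=\tau T^{\theta'},\qquad m=\lceil T^{-2\beta+\eta}h^{-d}\rceil,\qquad J=J_m .$$
Note that $h/T\to0$. Since $\tau$ grows as a positive power of $m$, we can fix an integer $r$ such that, for small $T$,
$$m^2(1296/\tau)^{r/2}\le m^{-b}.\tag{4}$$
We will construct a problem on which, with probability tending to one, all $J$ fits have $L_1(\mathcal P)$ error at least $T^\beta m^{-o(1)}$. By (3), this proves (b).

**Sites and clouds.** Let $C_0$ be a large constant depending only on the cube $\{Q_z\}$. Let $Z$ consist of the sums $z=z'+z''$ with
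$$z'\in(C_0T\mathbb Z)^d\cap[0,\tfrac12]^d,\qquad z''\in(C_0h\mathbb Z)^d\cap[0,4^{-r}T/C_0]^d .$$
For $x\in\mathbb D^r$ define the mixture
$$\Psi(z,x)=\Bigl(1-\sum_{i=1}^r4^{-i}\Bigr)Q_z+\sum_{i=1}^r4^{-i}x_i\in\mathbb D .$$

Draw $r$ independent pairs $(x_i^0,x_i^1)$ from $\nu_1$. A *site* is a pair $\alpha=(z,\omega)\in Z\times\{0,1\}^r$, and its sign is $\chi_\alpha=(-1)^{|\omega|}$. There are $M=2^r|Z|\asymp h^{-d}$ sites. Let $\pi_\alpha$ be the law of $\Psi(z,U)$, where the $U_i$ are the endpoints of independent $\tau$-step walks from $x_i^{\omega_i}$. Its support, the *cloud* of $\alpha$, is finite and lies within distance $h$ of $\Psi(z,x^\omega)$.

For a listed kernel with feature map $\phi$, put
$$\Delta_z=\sum_\omega(-1)^{|\omega|}\,\mathbb E_{\pi_{(z,\omega)}}\phi .$$
Lemma 5 gives $\mathbb E\|\Delta_z\|\le(1296/\tau)^{r/2}$. Since $J|Z|\le m^2$, by (4) we can fix the $r$ pairs so that
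$$\sum_{z\in Z}\|\Delta_z\|\le m^{-b}\quad\text{for every listed kernel.}\tag{5}$$

**The regression problem.** We will choose two atoms $a_\alpha,y_\alpha$ in each cloud, possibly equal, and give each of them mass $1/(2M)$. We first check that every such choice gives a problem in $\mathcal C$.

If $\omega$ and $\tilde\omega$ first differ at index $i$, then
$$4^{-i}T/3\le\Bigl\|\sum_j4^{-j}\bigl(x_j^{\omega_j}-x_j^{\tilde\omega_j}\bigr)\Bigr\|\le 3\cdot4^{-i}T.$$
The coarse grid, these differences, the fine grid and the clouds occupy successive ranges of scales. For large $C_0$ and small $T$, the triangle inequality shows that points in the clouds of two distinct sites are at distance comparable to
$$\max\bigl\{|z'-\tilde z'|_\infty,\ 4^{-i}T,\ |z''-\tilde z''|_\infty\bigr\}.\tag{6}$$
The middle term is omitted when $\omega=\tilde\omega$. The constants do not depend on $r$.

Consequently, the number of atoms within distance $\rho$ of an atom is comparable to a continuous function $V(\rho)$ of the following form. It equals 1 on $[0,h]$, grows as $\rho^d$ on $[h,4^{-r}T]$, as $\rho^{1/2}$ on $[4^{-r}T,T]$, and as $\rho^d$ on $[T,1]$, and is constant afterwards. Since $V(\rho)\le u^{-d}V(u\rho)$, assumption (A3) holds with a constant $A_0$ independent of $r$.

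By (6), clouds of opposite signs are at least $c4^{-r}T$ apart. Put
$$\epsilon=\tfrac12(c4^{-r}T)^\beta\asymp T^\beta,\qquad f=\epsilon\chi_\alpha\ \text{ on the cloud of }\alpha .$$
McShane's extension followed by truncation extends $f$ to $\mathbb D$ so that (A2) holds. Let the $\mu_i$ be independent uniform signs.

The expected number of observations per atom is $\bar m=m/(2M)\asymp T^{-2\beta+\eta}$, a positive power of $m$. By the Chernoff and Hoeffding inequalities, with probability tending to one,

- every atom is drawn between $\bar m/2$ and $2\bar m$ times, and
- the sum of the noise variables at each atom is at most $\sqrt{\bar m}\log m$ in absolute value.

**Choosing the atoms.** Split $Z$ into $J$ parts of size at least $|Z|/(2J)$, and assign one part to each listed pair $(K,\lambda)$. Fix a pair, with feature map $\phi$ and fit $\hat f$. We choose the atoms at the sites over its part. The argument will hold whatever atoms are chosen elsewhere.

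Put $\lambda'=4M\lambda$. Choose the $a_\alpha$ in their clouds to maximize $\det(I+G/\lambda')$, where $G$ is their Gram matrix. Let
$$\Sigma=\lambda'I+\sum_\alpha\phi(a_\alpha)\otimes\phi(a_\alpha),\qquad\ell_\alpha=\langle\phi(a_\alpha),\Sigma_{-\alpha}^{-1}\phi(a_\alpha)\rangle,$$
where $\Sigma_{-\alpha}$ omits the term $\alpha$. Replacing $a_\alpha$ by $y$ multiplies the determinant by $(1+\langle\phi(y),\Sigma_{-\alpha}^{-1}\phi(y)\rangle)/(1+\ell_\alpha)$. By maximality,
$$\langle\phi(y),\Sigma^{-1}\phi(y)\rangle\le\ell_\alpha\quad\text{for every }y\text{ in the cloud of }\alpha .\tag{7}$$
When every atom is drawn at least $\bar m/2$ times, we also have
$$\hat\Sigma:=m\lambda I+\sum_{i=1}^m\phi(P_i)\otimes\phi(P_i)\succeq\frac{\bar m}2\Sigma .\tag{8}$$

Put $\kappa=1/(512J)$. Call $z$ *quiet* if $\ell_\alpha\le\kappa$ at all $2^r$ sites over $z$.

**Case 1: at least half of the part is not quiet.** Take $y_\alpha=a_\alpha$. Condition on covariates satisfying (8), and let $H$ be the $m\times m$ matrix that maps responses to fitted values. Then $0\preceq H\preceq I$, and
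$$\operatorname{tr}H=\operatorname{tr}(I-m\lambda\hat\Sigma^{-1})\ge\operatorname{tr}(I-\lambda'\Sigma^{-1})=\sum_\alpha\frac{\ell_\alpha}{1+\ell_\alpha}\ge Mm^{-o(1)} .$$

The variable $\mu^\top HY=\sum_i\mu_i\hat f(P_i)$ has mean $\operatorname{tr}H$ and variance at most $2\operatorname{tr}H+m\epsilon^2$. Moreover $m\epsilon^2\asymp MT^\eta$. By Chebyshev's inequality, $\mu^\top HY\ge\frac12\operatorname{tr}H$ except with probability $m^{o(1)}/M$. Grouping the sum by atoms gives
$$\int|\hat f|\,d\mathcal P\ge\frac{\operatorname{tr}H}{4M\sqrt{\bar m}\log m}\ge T^{\beta-\eta/2}m^{-o(1)}\ge2\epsilon .$$
Hence $\int|\hat f-f|\,d\mathcal P\ge\epsilon$.

**Case 2: more than half of the part is quiet.** Let $\mathcal Q$ be the set of sites over quiet points, so $|\mathcal Q|\ge M/(4J)$. Draw $y_\alpha\sim\pi_\alpha$ independently, and put $e=\sum_{\alpha\in\mathcal Q}\chi_\alpha\phi(y_\alpha)$. By (5), $\|\mathbb Ee\|\le m^{-b}$. By independence and (7),
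$$\mathbb E\langle e,\Sigma^{-1}e\rangle\le\kappa|\mathcal Q|+m^{-2b}/\lambda'\le2\kappa|\mathcal Q| .$$
Fix atoms $y_\alpha$ for which $\langle e,\Sigma^{-1}e\rangle\le2\kappa|\mathcal Q|$.

Condition on covariates satisfying (8). Since $\hat f=\hat\Sigma^{-1}\sum_iY_i\phi(P_i)$,
$$\sum_{\alpha\in\mathcal Q}\chi_\alpha\hat f(y_\alpha)=\sum_iv_iY_i,\qquad v_i=\langle e,\hat\Sigma^{-1}\phi(P_i)\rangle,$$
and
$$\|v\|^2\le\langle e,\hat\Sigma^{-1}e\rangle\le4\kappa|\mathcal Q|/\bar m .$$
We have $|\sum v_if(P_i)|\le\|v\|\epsilon\sqrt m$. By Chebyshev's inequality, the same bound holds for $|\sum v_i\mu_i|$ except with probability $1/(m\epsilon^2)$. Therefore
$$\Bigl|\sum_{\alpha\in\mathcal Q}\chi_\alpha\hat f(y_\alpha)\Bigr|\le2\epsilon\sqrt{8\kappa|\mathcal Q|M}\le\frac{\epsilon|\mathcal Q|}2 .$$
The same sum with $f$ in place of $\hat f$ equals $\epsilon|\mathcal Q|$. Hence
$$\int|\hat f-f|\,d\mathcal P\ge\frac{\epsilon|\mathcal Q|}{4M}\ge\frac\epsilon{16J}.$$

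**Conclusion.** Both $M$ and $m\epsilon^2$ grow as positive powers of $m$, while $J=m^{o(1)}$. By a union bound, with probability tending to one, every listed fit has error at least $\epsilon/(16J)$. Whatever the selection rule, $R(m,\infty)\ge T^\beta m^{-o(1)}$. $\Box$

## 6 The Embedding Exponent

Theorem 1 reduces the search for the best kernel to the computation of $\theta$. In the table below, Lipschitz densities have a fixed positive Lipschitz bound.

**Theorem 6.** *The embedding exponent takes the following values.*

| | Class $\mathbb D$ | Metric $D$ | $\theta$ |
|---|---|---|---|
| (i) | any class satisfying (A1) | $L_p$ with $1\le p\le2$, or maximum mean discrepancy | $1$ |
| (ii) | distributions on $[0,1]^k$ | Wasserstein $W_1$ | $1$ |
| (iii) | Lipschitz densities on $[0,1]^k$ | $L_p$ with $2<p\le\infty$ | $\dfrac{1+k/2}{1+k/p}$ |
| (iv) | densities on $[0,1]$ bounded by 2 | Kolmogorov | $3/2$ |
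| (v) | all densities on $[0,1]$ | Kolmogorov | $\infty$ |

**Proof.** (i) The metric itself has negative type.

(ii) Let $U_l$ be the uniform distribution on $[0,2^{-l}]^k$, and put $N_l=2^{-l}\|(P-Q)*U_l\|_1$. This function has negative type. Translating $U_l$ by $v$ changes it by at most $C2^l|v|$ in $L_1$, so $N_l\le CW_1$.

The measure $U_{l-1}$ is an average of translates of $U_l$ by vectors of length at most $\sqrt k\,2^{-l}$. So a 1-Lipschitz function has integral at most $CN_l$ against $(P-Q)*(U_l-U_{l-1})$. Telescoping gives
$$W_1\le C\sum_{l=0}^LN_l+C2^{-L}.$$
Take $2^{-L}$ to be a small multiple of $W_1$. Then $N=c\sum_l(l+1)^{-2}N_l$ satisfies $cW_1/\log^2(C/W_1)\le N\le W_1$.

(iii) A difference $g$ of two Lipschitz densities satisfies $\|g\|_\infty^{2+k}\le C\|g\|_2^2$, as one sees by integrating near its maximum. Combining this with $\|g\|_p\le\|g\|_\infty^{1-2/p}\|g\|_2^{2/p}$ gives
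$$c\|g\|_p^{(1+k/2)/(1+k/p)}\le\|g\|_2\le\|g\|_p .$$
So the $L_2$ distance serves as $N$, which bounds $\theta$ from above.

For the reverse bound, take $2q\asymp w^{-k}$ disjointly supported translates $b_j,b_j'$ of a mean-zero Lipschitz bump whose width and height are of order $w$. For $x\in(\mathbb R/2\pi\mathbb Z)^q$, let $P_x$ have density
$$1+\sum_{j=1}^q(b_j\cos x_j+b_j'\sin x_j).$$
Let $x$ and $j$ be uniform, and let $\xi$ be standard normal in $\mathbb R^q$. For any $N\le D$ of negative type,
$$\mathbb E\,N(P_{x+\pi e_j},P_x)\le6\,\mathbb E\,N(P_{x+\xi/\sqrt q},P_x).\tag{9}$$
To see this, expand $x\mapsto F(P_x)$ in a Fourier series. At frequency $u\in\mathbb Z^q$, the multiplier on the left is at most $4\min(1,|u|^2/q)$. The multiplier of the expectation on the right is $2(1-e^{-|u|^2/(2q)})$.

If $N\ge cD^a$, then (9) gives $w^{a(1+k/p)}\le Cw\sqrt{(\log q)/q}$. Letting $w\to0$ yields $a(1+k/p)\ge1+k/2$.

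(iv) The distribution functions are Lipschitz. Apply both arguments of (iii) to them, with $k=1$ and $p=\infty$, adding the bumps to the uniform distribution function.

(v) Let $U_1,U_2,\dots$ be uniform distributions on disjoint intervals, ordered from left to right. For $\mathbf i\in\mathbb N^q$ put $P_{\mathbf i}=q^{-1}\sum_lU_{i_l}$. Suppose $cD^a\le\|F(P)-F(Q)\|^2\le D$, so that $F$ is bounded.

Take iterated limits of $\|F(P_{\mathbf i})-F(P_{\mathbf j})\|^2$ along a free ultrafilter. First use the order $i_1,\dots,i_q,j_1,\dots,j_q$, and then the order $i_1,j_1,\dots,i_q,j_q$, listing the outermost limit first. Inner products are separately weakly continuous, so both orders give
$$2\lim\|F(P_{\mathbf i})\|^2-2\bigl\|\text{weak-}\lim F(P_{\mathbf i})\bigr\|^2 .$$
The Kolmogorov distance is 1 for indices increasing in the first order and $1/q$ for indices increasing in the second. Thus $c\le1/q$ for every $q$, a contradiction. $\Box$

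For example, take Lipschitz densities in ten variables, the sup norm, $d=2$ and $\beta=1$. Local averaging has rate $m^{-1/4}$, whereas the best kernel has rate $m^{-1/14}$. The ambient dimension, which local averaging avoids, returns for every kernel.

**Remark.** The setting of Póczos et al. falls under (i). Take $\mathbb D$ to be all densities and $D$ to be total variation, and suppose $\mathcal P$ is supported on Lipschitz densities on $[0,1]^k$. A density estimator with a nonnegative kernel has expected error $O(n^{-1/(k+2)})$ and concentrates by McDiarmid's inequality. Part (a) then gives the rate $m^{-\beta/(2\beta+d)+o(1)}$ as soon as $n\ge Cm^{(k+2)/(2\beta+d)}$. Their analysis of local averaging requires this sample size raised to the power $\beta+d+1$.

## 7 Discussion and Conclusion

One geometric quantity determines what a kernel chosen in advance can achieve in distribution regression. The expectation that RKHS estimators behave like local averaging is correct for total variation and $W_1$. It fails by a polynomial factor for stronger norms, and no polynomial rate survives for the Kolmogorov distance. The proof of Theorem 1 uses only convexity and the norm, so it also applies to functional regression.

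The theorem identifies exponents and leaves factors of order $m^{o(1)}$ undetermined. The lower bound concerns exactly observed distributions and penalties no smaller than a fixed power of $1/m$. It does not cover kernels built from the training covariates, since a data-dependent partition already defines a kernel that performs local averaging. When $\theta>1$, learning the kernel from the data therefore gives a polynomial gain over every fixed choice. We leave open the corresponding question for $W_2$, which is not given by a norm on measures.

## Supplementary material

### Proof of Lemma 2

Add the test point to the sample. Let $G$ be the Gram matrix of the $m+1$ estimates $\hat P_i$. Put $H=G(G+m\lambda I)^{-1}$ and $\mathbf f=(f(P_i))_i$. The Sherman–Morrison formula gives $H_{ii}\le1/(1+m\lambda)\le1/2$.

The fit that omits observation $i$ predicts $\sum_{j\ne i}H_{ij}Y_j/(1-H_{ii})$ at $\hat P_i$. Its error is
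$$\frac{((H-I)\mathbf f)_i+\sum_{j\ne i}H_{ij}\mu_j}{1-H_{ii}} .$$
Given the distributions and their samples, the second moment of this error is at most $4((I-H)\mathbf f)_i^2+4H_{ii}$. Also,
$$\|(I-H)\mathbf f\|^2\le\mathbf f^\top(I-H)\mathbf f=\min_g\Bigl\{\sum_i(g(\hat P_i)-f(P_i))^2+m\lambda\|g\|_K^2\Bigr\}.$$
Average over $i$ and use exchangeability. $\Box$

### Proof of Lemma 3

Fix a large integer $\delta$. Constants may depend on $C_1,\gamma,d,\delta$.

**Step 1: nets with polynomial growth.** Let $Z\subset S$ be a $t$-cover of size $M\le C_1t^{-2d}$. For $x\in S$ and $0\le l\le L$, put
$$b_l(x)=\log_2|Z\cap\mathcal B(x,2^{-l})|+\delta l .$$
Call $l$ *good for $x$* if $b_l(x)\ge b_i(x)$ for all $i\le l$. The running maximum of $b_l(x)$ rises only at good levels, and by at most $\delta$ each time. Its total rise is at least $\delta L-\log_2M$. So at most $\delta^{-1}\log_2M$ levels are not good for $x$. This is the counting argument of Pliss's lemma.

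Among the points for which $l$ is good, let $Z_l$ be a maximal set with pairwise distances greater than $2^{1-l}$. Then $|Z_l|\le C_14^{dl}$. Moreover,
$$|Z_l\cap\mathcal B(y,R2^{-l})|\le(6R)^\delta\qquad(y\in\mathbb H,\ R\ge1).\tag{10}$$
Indeed, the balls of radius $2^{-l}$ around these points are disjoint. Let $x$ be the center whose ball contains the fewest points of $Z$. All the balls lie in $\mathcal B(x,3R2^{-l})$. Since $l$ is good for $x$, this larger ball contains at most $(6R)^\delta$ times as many points of $Z$ as $\mathcal B(x,2^{-l})$.

**Step 2: the approximant.** Let $w$ be the density of $1+\sum_{i\ge1}U_i$, where the $U_i$ are independent and uniform on $[0,1/(2i^2)]$. It is bounded and supported in $[1,2]$. For $\operatorname{Re}\zeta\ge0$, the Laplace transform of $U_i$ has modulus at most $\min(1,4i^2/|\zeta|)$. Hence
$$\Bigl|\int e^{-\sigma\zeta}w(\sigma)\,d\sigma\Bigr|\le Ce^{-c|\zeta|^{1/2}} .\tag{11}$$

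For $x\in Z_l$ define
$$\psi_{l,x}(y)=c_1\int e^{-\sigma4^l\|y-x\|^2}w(\sigma)\,d\sigma,\qquad q_l=\sum_{x\in Z_l}\psi_{l,x}.$$
By (10), we can choose $c_1>0$ so that $0\le q_l\le1/2$ on $\mathbb H$. If $l$ is good for $z$, then $z$ is within $2^{1-l}$ of $Z_l$, so $q_l(z)\ge c_1e^{-8}$. Fix an integer $I$ with $(1-c_1e^{-8})^I\le2^{-\gamma}$.

Let $l_1,l_2,\dots$ list the levels $0,\dots,L$ in increasing order, each repeated $I$ times. Put $g_0=0$ and
$$g_i=g_{i-1}+\sum_{x\in Z_{l_i}}\psi_{l_i,x}\cdot\bigl(f(x)-g_{i-1}\bigr).\tag{12}$$
Let $g$ be the last iterate. Each step takes a pointwise convex combination, so $|g|\le1$. For $z\in S$ we can rewrite (12) as
$$g_i-f(z)=(1-q_{l_i})(g_{i-1}-f(z))+r_{l_i,z},\qquad r_{l,z}=\sum_{x\in Z_l}(f(x)-f(z))\psi_{l,x}.\tag{13}$$

**Step 3: a local norm.** Fix $z\in S$, and let $E$ be a polynomial in the functions $\psi_{l,x}$. In each of them, replace $\|y-x\|^2$ by
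$$\zeta-2\langle y-z,x-z\rangle+\|x-z\|^2,$$
where $\zeta$ is a complex variable with $v=\operatorname{Re}\zeta\ge0$. Setting $\zeta=\|y-z\|^2$ recovers $E(y)$. Expand the result as $\sum_{j\ge0}\langle E_j(\zeta),(y-z)^{\otimes j}\rangle$ with symmetric tensors $E_j(\zeta)$. Using Hilbert tensor norms, define
$$[E]_{z,\zeta}=\sum_jv^{j/2}\|E_j(\zeta)\| .$$
This quantity is subadditive and submultiplicative, and $[E]_{z,0}=|E(z)|$.

For a Gaussian $E(y)=e^{-\sigma\|y-x\|^2}$ with $\|x-z\|=\rho$, direct expansion gives
$$[E]=e^{-\sigma(\rho-\sqrt v)^2},\qquad[E-E(z)]=e^{-\sigma\rho^2}\Bigl(|e^{-\sigma\zeta}-1|+e^{-\sigma v}\bigl(e^{2\sigma\rho\sqrt v}-1\bigr)\Bigr).$$

Put $u_l=2^l|\zeta|^{1/2}$ and $R=2^l\rho$, and let $\sigma\in[4^l,2\cdot4^l]$. The first expression is always at most 1, and it is at most $e^{-R^2/4}$ when $R\ge2u_l$. When $u_l\le1$, the second is at most $u_l(2+4R)e^{-R^2+4R}$. Summing over $Z_l$ with (10), we obtain
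$$[q_l-q_l(z)]\le Cu_l(1+u_l)^\delta,\qquad[r_{l,z}]\le C2^{-\gamma l}(1+u_l)^{\delta+\gamma}.$$
Since $1-q_l(z)\ge1/2$, it follows that
$$[1-q_l]\le(1-q_l(z))\,e^{C\sqrt{u_l}},\qquad[r_{l,z}]\le C2^{-\gamma l}e^{C\sqrt{u_l}} .$$

Now unroll (13). The $I$ factors $1-q_l(z)$ from a completed good level have product at most $2^{-\gamma}$. At most $\delta^{-1}\log_2M$ levels are not good. Also $\sum_{i'\le i}\sqrt{u_{l_{i'}}}\le C\sqrt{u_{l_i}}$. With $B=(L+1)M^{\gamma/\delta}$, we get
$$[g_i-f(z)]_{z,\zeta}\le CB\,2^{-\gamma l_i}\exp\bigl(C\sqrt{u_{l_i}}\bigr).\tag{14}$$
Taking $\zeta=0$ gives $\sup_S|g-f|\le CBt^\gamma$.

Fix a step $i$, write $l=l_i$, and put $E^x=\psi_{l,x}\cdot(f(x)-g_{i-1})$. By (11), $[\psi_{l,x}]_{x,\zeta}\le Ce^{-cu_l}$. Together with (14), this gives
$$[E^x]_{x,\zeta}\le CB\,2^{-\gamma l}e^{-cu_l}.\tag{15}$$

**Step 4: the RKHS norm of an increment.** Multiply all distances by $2^l$, so that $u_l=|\zeta|^{1/2}$. A product of Gaussians is a multiple of a Gaussian whose parameter $\sigma$ is the sum of their parameters. Each product in $E^x$ contains $\psi_{l,x}$ and uses each earlier step at most once. Therefore
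$$E^x=\int_1^{3I}E^{x,\sigma}\,d\sigma,$$
where $E^{x,\sigma}$ belongs to the RKHS $\mathcal G_\sigma$ of the kernel $e^{-\sigma\|y-y'\|^2}$. The factor $\psi_{l,x}$ supplies a bounded density in $\sigma$.

Expand $E^{x,\sigma}=\sum_jE_j^{x,\sigma}$ by degree, where
$$E_j^{x,\sigma}(y)=e^{-\sigma\|y-x\|^2}\langle T_j^x(\sigma),(y-x)^{\otimes j}\rangle .$$
The Taylor expansion of the Gaussian kernel shows that
$$\|E_j^{x,\sigma}\|_{\mathcal G_\sigma}^2=\frac{j!}{(2\sigma)^j}\|T_j^x(\sigma)\|^2 .$$
The tensors of Step 3, taken at $z=x$, are $E_j^x(\zeta)=\int e^{-\sigma\zeta}T_j^x(\sigma)\,d\sigma$.

We claim that terms of degree $j$ at centers $x,x'$ have correlation at most
$$e^{-R^2/2+2R\sqrt j},\qquad R=\sqrt{2\sigma}\,\|x-x'\|,\tag{16}$$
in absolute value. Rescale to $\sigma=1/2$, and write $\mathcal G_\sigma$ as the tensor product of the Gaussian spaces on the line through $x,x'$ and on its orthogonal complement. The first factor has orthonormal basis $h_p(y)=e^{-y^2/2}y^p/\sqrt{p!}$. In the second factor, different degrees are orthogonal. So the correlation is at most the maximum over $p\le j$ of
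$$|\langle h_p,h_p(\cdot-R)\rangle|=e^{-R^2/2}\Bigl|\sum_{a=0}^p\binom pa\frac{(-R^2)^a}{a!}\Bigr|\le e^{-R^2/2}\sum_{a\ge0}\frac{(jR^2)^a}{a!^2},$$
which proves (16).

The bound (16) is at most $e^{-R^2/4}$ when $R\ge8\sqrt j$. By (10), the matrix of absolute correlations has row sums at most $C(j+1)^{\delta/2}$. Apply the Schur test for each $j$, and then Cauchy–Schwarz in $j$. With $p=\delta+2$, this yields
$$\Bigl\|\sum_{x\in Z_l}E^{x,\sigma}\Bigr\|_{\mathcal G_\sigma}^2\le C\sum_{x\in Z_l}\sum_j\frac{(j+p)!}{(2\sigma)^j}\|T_j^x(\sigma)\|^2 .$$

Next use
$$\frac{(j+p)!}{(2\sigma)^j}=(2\sigma)^{p+1}\int_0^\infty v^{j+p}e^{-2\sigma v}\,dv,$$
and apply Plancherel's identity in $\sigma$. By (15),
$$\int_1^{3I}\Bigl\|\sum_xE^{x,\sigma}\Bigr\|_{\mathcal G_\sigma}^2d\sigma\le C\sum_{x\in Z_l}\int_0^\infty\!\!\int_{\mathbb R}v^p\,[E^x]_{x,v+\mathrm i\xi}^2\,d\xi\,dv\le CB^24^{(d-\gamma)l}.$$

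For a mixture kernel with mixing density $\nu$, the squared norm of $\int g_\sigma\,d\sigma$ is at most $\int\|g_\sigma\|^2_{\mathcal G_\sigma}\nu(\sigma)^{-1}d\sigma$. In the present units, the density in (1) is at least $c(L+1)^{-2}$ on $[1,3I]$. Hence
$$\|g_i-g_{i-1}\|_*\le C(L+1)B\,2^{(d-\gamma)l}.$$
Since $\gamma\le d$, summing over the steps gives $\|g\|_*\le C(L+1)^2Bt^{\gamma-d}$.

Finally, choose $\delta>2d\gamma/\eta$. Then $(L+1)^2B\le Ct^{-\eta}$, and both bounds follow. $\Box$

### Proof of Lemma 4

We use Minty's (1970) extension theorem. It states that a map from a subset of a metric space into a Hilbert space satisfying $\|F(P)-F(Q)\|^2\le D(P,Q)$ extends to the whole space with the same inequality.

Suppose the lemma fails for every $T=2^{-l}$ with $l\ge l_0\ge1$. Fix such a $T$ and put $s=T^{\theta'}$. Call a pair *near* if its distance is at most $s$, and *far* if its distance lies in $[T,2T]$.

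We first show that every finite subset of $\mathbb D$ carries a function of negative type that is less than 1 on near pairs and greater than 324 on far pairs. Otherwise, separate the convex cone of functions of negative type from this open convex set. We obtain nonnegative weights $v$ on near pairs and $w$ on far pairs, not all zero, such that
$$\sum wN\le\sum vN\ \text{ for all }N\text{ of negative type},\qquad\sum v\le324\sum w .$$
Normalizing and symmetrizing gives (2), with $\nu_0$ arbitrary if $v=0$. This contradicts our supposition.

Now let $E\subset\mathbb D$ be finite. By convexity, we can add finitely many points so that each segment between points of $E$ is divided into $\lceil D/s\rceil$ pieces of length at most $s$. The preceding paragraph gives a Hilbert-valued map $F_0$ whose increments have norm at most 1 on near pairs and at least 18 on far pairs. On all pairs from $E$, they have norm at most $\lceil D/s\rceil$.

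Let $E_0\subset E$ be maximal with pairwise distances greater than $s$. Since Hilbert distances have negative type, there is a map $F_1$ on $E_0$ with
$$\|F_1(P)-F_1(Q)\|^2=\frac s2\|F_0(P)-F_0(Q)\|\le D(P,Q).$$
Extend $F_1$ to $E$ by Minty's theorem. For a far pair $P,Q\in E$, choose $P',Q'\in E_0$ within distance $s$ of them. Then $\|F_0(P')-F_0(Q')\|\ge16$, and so
$$\|F_1(P)-F_1(Q)\|\ge\sqrt{8s}-2\sqrt s\ge\sqrt{s/2}.$$

The set of functions $0\le N\le D$ on $\mathbb D^2$ is compact under pointwise convergence. Since $E$ was arbitrary, there is a function $N_l\le D$ of negative type on all of $\mathbb D$ with $N_l\ge s/2$ on far pairs.

Put $N=\sum_{l\ge l_0}N_l/(2l^2)$. Then $N\le D$, and for every $a>\theta'$ we have $N\ge c_aD^a$ on pairs with $D\le2^{-l_0}$. Compose $N$ with the contraction $P\mapsto P_0+2^{-l_0}(P-P_0)$, where $P_0\in\mathbb D$ is fixed. This extends the lower bound to all pairs, with a smaller constant. Hence $\theta\le\theta'$, a contradiction. $\Box$

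### Proof of Lemma 5

Let $\pi$ be the average of the marginals of $\nu_0$ and $\nu_1$. From $x$, move to $y\ne x$ with probability $\nu_0(x,y)/(4\pi(x))$, and otherwise stay at $x$. The transition operator $W$ is reversible for $\pi$, and the chain stays in place with probability at least $1/2$. So the spectrum of $W$ lies in $[0,1]$. Moreover,
$$\mathbb E_{\nu_0}(g(x)-g(y))^2=8\langle g,(I-W)g\rangle_\pi .$$

Define $\Gamma:L_2(\pi)\to L_2(\nu_1)$ by $\Gamma g(x,y)=W^\tau g(x)-W^\tau g(y)$. By (2),
$$\|\Gamma\|^2\le324\cdot8\max_{0\le u\le1}(1-u)u^{2\tau}\le\frac{1296}\tau .$$
The alternating sum in the lemma is $(\Gamma^{\otimes r}\otimes I)\Phi$. Operator norms multiply under Hilbert tensor products, and $\|\Phi\|_{L_2(\pi^{\otimes r})}\le1$. $\Box$
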